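# Auditing Personalized Interventions Without Monotonicity: Testability and Identification from Group Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a targeted program reaches the people it can help at equal rates across groups depends on the joint distribution of potential outcomes, which experiments do not reveal. Existing audits assume that treatment harms nobody, or settle for bounds computed one group at a time. We show that comparing groups can supply the missing information. For binary outcomes, two groups suffice to refute the principal fairness of almost every score with at least five levels, with no assumption on the joint distribution. We then let the score be unfair, requiring only that its odds ratios with group membership be the same for all response types. This assumption is testable and permits harm. Under a rank condition, it identifies every group's error rates and ROC curves in closed form. Our main theorem covers any finite sets of treatments and outcomes and any restriction on response types. It gives a necessary and sufficient counting condition for generic identification of the entire joint distribution. With two treatments, $k$ outcome levels and $G$ groups, the condition is $k\le 2G-2$.

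## 1 Introduction

Public agencies increasingly allocate job training, housing assistance and medical care by predicted benefit. A natural standard for such programs is that people who would respond to the intervention in the same way should have the same access to it, whatever their group. This carries equalized odds [5] over from prediction to intervention. Imai and Jiang [10] call it *principal fairness*.

The difficulty is that a person's response is never observed. Kallus and Zhou [13] showed that the true positive rate among responders is unidentified even in a randomized trial, as is its difference across groups. They restored identification by assuming monotone treatment response, and gave sharp bounds for when monotonicity fails. An auditor is then left with either an unverifiable assumption or bounds that may not determine the sign of a disparity. With more than two outcome levels, monotonicity no longer identifies the joint distribution either.

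These analyses solve a separate identification problem in each group. Fairness, however, ties the groups together. For binary outcomes, the distribution of response types at a given score is a point in three dimensions, and a trial reveals a two-dimensional projection of it. The harm rate is the missing depth. If two groups share the same relation between score and response type, they give two views of the same points, and two views recover depth.

In this paper we determine how far this idea goes. We first characterize when principal fairness imposes equality restrictions on experimental data. We then introduce *proportional disparity*, a model that contains fair scores and allows disparities of any size, and identify the metrics of [13] explicitly. Finally, we prove an exact criterion for generic identification with arbitrary finite treatments and outcomes. One group can identify a set of response types only if they are affinely independent. With $G$ groups, a set can hold about $G$ times as many types per dimension.

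## 2 Problem Setup

The data $(S,A,T,Y)$ consist of:

- a pre-treatment variable $S\in\{1,\dots,m\}$, called the score, which may also be a decision or the whole feature vector;
- a group $A\in\{1,\dots,G\}$, with $G\ge2$;
- a treatment $T$ in a finite set $\mathcal T$; and
- an outcome $Y=Y(T)$ in a finite set $\mathcal Y$.

The *response type* is $\mathbf Y=(Y(t))_{t\in\mathcal T}$. Let $E\subseteq\mathcal Y^{\mathcal T}$ be the set of types not excluded in advance, and let $n=|E|\ge2$. For binary treatments and outcomes, type $01$ is a responder and type $10$ is an anti-responder. Monotonicity removes $10$ from $E$.

We assume $T\perp\mathbf Y\mid S,A$, with every treatment having positive probability in every cell. The object of interest is the *table*
$$P_{as}(y)=\mathbb P(A=a,S=s,\mathbf Y=y).$$
It determines all the metrics of [13] for every policy $Z=Z(S,A)$. For example,
$$\mathrm{TPR}_a=\frac{\sum_s Z(s,a)P_{as}(01)}{\sum_s P_{as}(01)}.$$
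True negative rates and the ROC and xROC curves are obtained in the same way.

The data reveal exactly the one-arm margins of the table. Let $b_y\in\{0,1\}^{\mathcal T\times\mathcal Y}$ have entries $\mathbb I[y_t=v]$. The identified quantities are
$$O_{as}=\sum_{y\in E}P_{as}(y)\,b_y .$$
For $F\subseteq E$, let $r(F)$ be the rank of $\{b_y:y\in F\}$, and put $r=r(E)$. All $b_y$ have the same coordinate sum, so a nonempty $F$ has affine dimension $\dim F=r(F)-1$. We identify the span of the $b_y$ with $\mathbb R^r$ and view $O$ as a $Gr\times m$ matrix.

The score is *principally fair* if $S\perp A\mid\mathbf Y$. Equivalently, $P_{as}(y)=\pi_a(y)\kappa_s(y)$ for some $\pi,\kappa\ge0$. We call this the *fair model*. To measure unfairness, we add one factor.

**Assumption 1 (Proportional disparity).** There are $w>0$, $\pi>0$ and $\kappa\ge0$, with each $\kappa_s\ne0$, such that
$$P_{as}(y)=w_{as}\,\pi_a(y)\,\kappa_s(y).$$

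We call this the *proportional model*. A table is *identified* in a model if no other table in that model has the same $O$. A model is *generically identified* if this holds for Lebesgue-almost every positive value of its parameters. Total mass is a function of $O$, so we need not normalize tables.

### 2.1 Interpreting Proportional Disparity

Assumption 1 says that the odds ratios between group and score are the same for every response type. They are the cross-ratios of $w$, and they all equal one exactly when the score is fair. This is the common odds ratio model of Mantel and Haenszel [18], widely used to measure bias in test items [9]. Here the stratifying variable is unobserved.

Equivalently, the log-odds of each response type are the sum of an arbitrary function of the score and an arbitrary function of the group. A given score is the same evidence about response in every group. The groups may differ freely in their baseline odds and in their score distributions.

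The assumption places no restriction on any single group. In particular, it does not limit harm or the dependence between potential outcomes. It is still an assumption about joint potential outcomes, and it neither implies nor follows from monotonicity.

## 3 Related Work

The audits of [13] and [10] obtain point identification from monotonicity. Without it, probabilities of benefit and harm have sharp bounds [23, 12]. Recent work studies identification through more general monotonicity and support restrictions [8, 14]. Restricting support corresponds to choosing $E$, and our results apply to every such choice.

Wu and Mao [25] identify the joint distribution from several two-arm trials that share the law of $Y(1)$ given $Y(0)$. They need at least as many trials as outcome levels. Our assumption is not nested with theirs. It lets that law vary, uses a score, and needs about half as many groups.

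Shingaki and Kuroki [21] identify joint probabilities of binary potential outcomes using proxy covariates. Our fair model is of this latent class kind, and is a tensor decomposition with one known factor; see [1, 22] for related uniqueness results. For two arms and $k$ levels, Kruskal's condition [15] would require $k^2-1$ groups, while we show that $\lceil(k+1)/2\rceil$ are necessary and sufficient. The proportional model drops the conditional independence on which these methods rest.

Two outside literatures supply ideas that we use.

The first is multiple view geometry. Proposition 3 adapts the eight-point method [16] and the reduced fundamental matrix [7]. The symmetry between groups and scores is Carlsson–Weinshall duality [3]. Hartley and Schaffalitzky [6] and Ito, Miura and Ueda [11] prove reconstruction theorems in arbitrary dimension for *generic* projections. Our projections all come from one fixed incidence matrix, so those theorems do not apply. Lemma 2 proves the version we need.

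The second is matroid theory. We use theorems of Rado [19] and Lovász [17]. The matrices in the fair model are akin to the frame matrices of rigidity theory [24].

## 4 Testability of Principal Fairness

We begin without Assumption 1. Define
$$\rho^*=\min_{F\subseteq E}\bigl(|E\setminus F|+G\,r(F)\bigr)\le Gr .$$

**Proposition 1.** Every fair table satisfies $\operatorname{rank}O\le\rho^*$.

(a) If $\rho^*<Gr$ and $m>\rho^*$, then almost every table on $E$ violates this inequality.

(b) If $\rho^*=Gr$, then for every $m$, almost every fair table has a neighborhood in which every table has the same $O$ as some fair table.

For two arms, binary outcomes and two groups, $\rho^*=4$ and $Gr=6$. A score with five levels can therefore be tested by the rank of a $6\times5$ matrix. Refutation does not require narrow bounds on any error rate. It occurs because the unknown harm rates cannot be chosen to remove all disparities at once.

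Discreteness of the outcome matters.

**Proposition 2.** Suppose there are two arms, outcomes are real-valued, and each $Y(t)$ has an atomless law in each cell $(a,s)$. Then some principally fair joint law produces the observed distribution.

For such outcomes, even a policy that treats one group and no other is compatible with principal fairness.

## 5 Identifiability of Disparities for Binary Outcomes

We next measure disparities. Take $E=\{00,01,10,11\}$ and two groups. Write $p_y(s,a)=\mathbb P(\mathbf Y=y\mid S=s,A=a)$, and let
$$u_t(s)=\mathbb P(Y(t)=1\mid S=s,A=1),\qquad v_t(s)=\mathbb P(Y(t)=1\mid S=s,A=2).$$
Under Assumption 1, $p_y(s,2)\propto\theta_y\,p_y(s,1)$, where $\theta=\pi_2/\pi_1$. Define
$$\phi(u,v)=\bigl(u_0(1-v_0),\ v_0(1-u_0),\ u_1(1-v_1),\ v_1(1-u_1),\ u_0v_1-u_1v_0\bigr).$$
Let $\Phi$ be the identified $m\times5$ matrix with rows $\phi(u(s),v(s))$.

We regard types as points of $\mathbb R^2$. In the order $00,01,10,11$, put
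$$p^\circ(s)=(1-u_1,\ u_1-u_0,\ 0,\ u_0),\qquad\chi=(-1,1,1,-1).$$
Thus $p^\circ$ is the distribution that monotonicity would impute, and the true distribution is $p(s,1)=p^\circ(s)+p_{10}(s,1)\chi$.

**Proposition 3.** Suppose Assumption 1 holds.

(a) $\operatorname{rank}\Phi\le4$.

(b) Suppose $\operatorname{rank}\Phi=4$ and no three entries of $\theta$ are equal. Let $c\ne0$ solve $\Phi c=0$, and put $H=c^\top\phi$. Then $\theta$ is identified up to scale by
$$\frac{\theta_y}{\theta_z}=-\frac{H(y,z)}{H(z,y)}\qquad\text{whenever }H(z,y)\ne0. \tag{1}$$
With $g(s)=\sum_y\theta_y\chi_y\,(y-v(s))\in\mathbb R^2$,
$$p_{10}(s,1)\,g(s)=-\sum_y\theta_y\,p^\circ_y(s)\,(y-v(s)). \tag{2}$$
This identifies both groups' type distributions at every level with $g(s)\neq0$. At most one value of $v$ makes $g$ vanish. If $m\ge4$, all these conditions hold for almost every $(\pi,\kappa)$.

(c) Suppose instead that $p_{10}\equiv0$, that $\theta_{00},\theta_{01},\theta_{11}$ are distinct, and that $p_{00}p_{01}$, $p_{00}p_{11}$, $p_{01}p_{11}$ are linearly independent functions of $s$ in group 1. Then every proportional table with the same $O$ has $p_{10}=0$, except possibly at levels that share a single value of $v(s)$.

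Equation (2) recovers the anti-responder probability, which is the unknown that the sensitivity analysis of [13] ranges over. Part (c) shows that, under Assumption 1, the data can also confirm monotonicity.

The model is symmetric in $A$ and $S$. Exchanging them gives the same formulas for a binary decision and four or more groups.

For estimation, take $c$ to be the eigenvector of $\hat\Phi^\top\hat\Phi$ with the smallest eigenvalue. Under the conditions of (b), with $g\ne0$ at all levels, the resulting table is a smooth function of $O$ near the truth. The delta method then gives root-sample-size asymptotic normality. For the same reason, perturbing such a table by $\varepsilon$, in a way that violates Assumption 1, produces an error of $O(\varepsilon)$.

## 6 Identifiability for General Treatments and Outcomes

The general answer is governed by the condition
$$|F|\le G\cdot\dim F+1\qquad\text{for every nonempty }F\subseteq E. \tag{C}$$

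**Theorem 1.**

(a) The fair model is generically identified for some $m$ if and only if (C) holds. In that case it is generically identified for every $m\ge n$.

(b) The proportional model is generically identified for some $m$ if and only if (C) holds and is strict at $F=E$. In that case, for every $m>(G-1)(n-1)$, the table is identified for almost every $(\pi,\kappa)$ and every $w$. For these $m$, the matrices $O$ that the model can produce form a null set, so Assumption 1 is testable.

The uniqueness is global, and competing tables may give some types zero probability. Because (b) holds for every $w$, it covers fair and unfair scores alike and tells them apart.

Setting $G=1$ in (C) gives affine independence, the condition under which margins alone determine a distribution on $E$. Binary monotonicity is an example. Condition (C) shows exactly how additional groups replace such restrictions. Allowing unknown disparities tightens just one of its inequalities, by one.

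The proof treats $\kappa_s$ as a point of projective space and each group as a linear projection of that space. A competing explanation of the data induces a polynomial map between the two copies of the space. When $n<G\dim E$, we show that a nonlinear map would have a Jacobian with more factors than its degree allows. A separate argument handles $n=G\dim E$. Once the map is linear, the known vectors $b_y$ force it to be diagonal.

### 6.1 Identification with No Restriction on Response Types

**Proposition 4.** Let $E=\mathcal Y^{\mathcal T}$, with $K\ge2$ arms and $k\ge2$ outcome levels. The conditions above reduce to the following.

| Property | Holds if and only if | For $K=2$ |
|---|---|---|
| Fairness is generically refutable ($\rho^*<Gr$) | $k^K<G(K(k-1)+1)$ | $k\le2G-1$ |
| Fair model is generically identified for large $m$ | $k^K\le GK(k-1)+1$ | $k\le2G-1$ |
| Proportional model is generically identified for large $m$ | $k^K\le GK(k-1)$ | $k\le2G-2$ |

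Three groups therefore suffice for a three-arm trial with a binary outcome. Four groups suffice for a two-arm trial with a six-level outcome.

## 7 Worked Example

The following constructed population has two groups and four score levels. Each cell lists its size, the number with $Y(0)=1$, and the number with $Y(1)=1$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Group 1 | 18, 9, 10 | 16, 5, 6 | 10, 2, 6 | 8, 2, 6 |
| Group 2 | 47, 24, 35 | 35, 8, 19 | 52, 10, 38 | 44, 10, 38 |

Consider $Z=\mathbb I[S\ge3]$. This is the efficient policy that treats cells with average effect at least $1/3$. Every cell has a positive average effect, so monotonicity on its own is not contradicted. Assuming it gives $\mathrm{TPR}_1-\mathrm{TPR}_2=4/5-28/39\approx0.08$. Dropping it gives the sharp interval of [13], which is approximately $[-0.42,\,0.29]$.

The rows of $\Phi$ are proportional to
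$$(207,216,120,280,75),\quad(135,88,96,190,47),\quad(42,40,42,76,8),\quad(34,30,18,38,8).$$
They have rank four and null vector $(-1,2,9,-6,5)$. Equation (1) gives $\theta\propto(2,3,1,4)$. Equation (2) then gives responder counts $(5,5,5,5)$ in group 1 and $(15,15,30,30)$ in group 2.

Under Assumption 1, therefore, $\mathrm{TPR}_1-\mathrm{TPR}_2=1/2-2/3=-1/6$. Members of group 2 have twice the odds of treatment of group 1 members of the same type. The monotone audit reports the opposite sign.

## 8 Discussion and Conclusion

We characterized when comparisons between groups make principal fairness testable, and when they generically identify the joint distribution of potential outcomes together with the disparities. No response type needs to be excluded, provided there are enough groups.

The results have limits. Rejecting fairness by Proposition 1 needs no model, but passing that test does not establish fairness. Measuring a disparity relies on Assumption 1, which data can refute but cannot prove. Generic identification also leaves exceptional cases, near which estimates will be unstable. For example, if group membership shifts the log-odds of success in each arm by a constant, then $\operatorname{rank}\Phi\le3$ and Proposition 3(b) does not apply. An audit should therefore report the singular values of $\Phi$. Finally, the numbers of score levels in Theorem 1 are sufficient, and we do not claim that they are minimal.

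## References

[1] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] S. Carlsson and D. Weinshall. Dual computation of projective shape and camera positions from multiple images. *International Journal of Computer Vision*, 1998.

[4] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[5] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[6] R. Hartley and F. Schaffalitzky. Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision*, 2009.

[7] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*, 2nd ed. Cambridge University Press, 2004.

[8] N. Hashimoto, Y. Kawakami and J. Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.

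[9] P. Holland and D. Thayer. Differential item performance and the Mantel–Haenszel procedure. In *Test Validity*, 1988.

[10] K. Imai and Z. Jiang. Principal fairness for human and algorithmic decision-making. *Statistical Science*, 2023.

[11] A. Ito, M. Miura and K. Ueda. Projective reconstruction in algebraic vision. *Canadian Mathematical Bulletin*, 2020.

[12] N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 2022.

[13] N. Kallus and A. Zhou. Assessing disparate impacts of personalized interventions: Identifiability and bounds. arXiv:1906.01552, 2019.

[14] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

[15] J. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

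[16] H. C. Longuet-Higgins. A computer algorithm for reconstructing a scene from two projections. *Nature*, 1981.

[17] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

[18] N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, 1959.

[19] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 1942.

[20] O. Raz and A. Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. In *Building Bridges II*, 2019.

[21] R. Shingaki and M. Kuroki. Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. *NeurIPS*, 2021.

[22] M. Sørensen and L. De Lathauwer. New uniqueness conditions for the canonical polyadic decomposition of third-order tensors. *SIAM Journal on Matrix Analysis and Applications*, 2015.

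[23] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 2000.

[24] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM Journal on Discrete Mathematics*, 1988.

[25] P. Wu and X. Mao. The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470, 2025.

## Appendix A: Omitted Proofs

Here "generic" means outside a proper algebraic subset. We use standard facts on the dimensions of algebraic and semialgebraic sets [4, 2], and two published theorems on finite-dimensional real or complex vector spaces.

**Rado's theorem** [19, 17]. Generic vectors $x_i\in U_i$, chosen from subspaces $U_1,\dots,U_N$, span a space of dimension
$$\min_{J\subseteq\{1,\dots,N\}}\Bigl(N-|J|+\dim\sum_{i\in J}U_i\Bigr).$$

**Lovász's theorem** [17, 20]. For nonzero subspaces $U_1,\dots,U_G$ and a generic hyperplane $W$ through the origin,
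$$\dim\sum_a(U_a\cap W)=\min_{\mathcal P}\sum_{I\in\mathcal P}\Bigl(\dim\sum_{a\in I}U_a-1\Bigr),$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,G\}$.

Let $B$ be the $r\times n$ matrix with columns $b_y$, and put $C_a=B\operatorname{diag}(\pi_a)$. Let $L$ be the $Gr\times n$ matrix that stacks the $C_a$. Its columns are $\pi(y)\otimes b_y$, where $\pi(y)=(\pi_a(y))_a$. In this notation,
$$O_{as}=w_{as}C_a\kappa_s .$$
For a set $I$ of groups, let $\rho(I)$ be the rank of the stack $(C_a)_{a\in I}$. Rado's theorem, applied to the subspaces $\mathbb R^I\otimes b_y$, gives for generic $\pi$
$$\rho(I)=\min_{F\subseteq E}\bigl(|E\setminus F|+|I|\,r(F)\bigr). \tag{3}$$
For other $\pi$ the rank is no larger. Primes denote the corresponding objects for a competing table.

### Proof of Proposition 1

For a fair table, the columns of $O$ are $L\kappa_s$, and $\operatorname{rank}L\le\rho^*$ by (3).

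The linear map $P\mapsto O$ is onto the space of $Gr\times m$ matrices. Almost every table therefore has $\operatorname{rank}O=\min(Gr,m)$, which proves (a).

In (b), a generic $L$ is onto. If $\kappa>0$, every matrix near $O$ has columns $L\kappa'_s$ for some $\kappa'>0$ near $\kappa$. ∎

### Proof of Proposition 2

Let $D_{c,t}$ be the continuous distribution function of $Y(t)$ in cell $c=(a,s)$. For $\alpha\in[0,1]$ and uniform $U$, let $\nu_{c,\alpha}$ be the law of
$$\bigl(D_{c,0}^{-1}(U),\ D_{c,1}^{-1}(U+\alpha\bmod1)\bigr).$$
It has the required margins, and it is concentrated on the graph of a Borel function of the first coordinate.

Averaging $\nu_{c,\alpha}$ over uniform $\alpha$ gives the product of the margins. That product assigns zero mass to every such graph, because the margins are atomless.

Choose independent uniform shifts $\alpha_c$. Almost surely, each $\nu_{c,\alpha_c}$ assigns zero mass to the graphs of all other cells. Fix such a choice. Then $(A,S)$ is almost surely a function of $\mathbf Y$, so $S\perp A\mid\mathbf Y$. ∎

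### Proof of Proposition 3

Define $H_\theta=c(\theta)^\top\phi$, where
$$c(\theta)=\bigl(\theta_{10}(\theta_{01}-\theta_{11}),\ \theta_{00}(\theta_{11}-\theta_{01}),\ \theta_{01}(\theta_{11}-\theta_{10}),\ \theta_{00}(\theta_{10}-\theta_{11}),\ \theta_{00}\theta_{11}-\theta_{01}\theta_{10}\bigr).$$
Substitution gives $H_\theta(y,z)=\theta_yN_{yz}$ for all types $y,z$, where $N$ is antisymmetric and
$$\begin{aligned}
N_{10,00}&=\theta_{01}-\theta_{11},&N_{01,00}&=\theta_{11}-\theta_{10},&N_{11,00}&=\theta_{01}-\theta_{10},\\
N_{10,01}&=\theta_{00}-\theta_{11},&N_{10,11}&=\theta_{00}-\theta_{01},&N_{01,11}&=\theta_{10}-\theta_{00}.
\end{aligned}$$
So for $y\ne z$, the entry $N_{yz}$ vanishes exactly when $\theta$ agrees on the other two types. In particular, $c(\theta)=0$ only if $\theta$ is constant.

(a) The function $H_\theta$ is affine in each argument. Writing $p=p(s,1)$, antisymmetry gives
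$$H_\theta(u(s),v(s))\propto\sum_{y,z}p_yp_z\theta_y\theta_zN_{yz}=0 .$$
Hence $\Phi c(\theta)=0$. If $\theta$ is constant, then $u=v$ and $\operatorname{rank}\Phi\le2$. In both cases the rank is at most four.

(b) Rank four excludes a constant $\theta'$ for every compatible table. Hence $c(\theta')$ is a nonzero multiple of $c$, and $\theta'$ satisfies (1). No three entries of $\theta$ agree, so the pairs $\{y,z\}$ with $N_{yz}=0$ form a matching. The remaining pairs connect all four types, so (1) determines $\theta'$ up to scale.

Since $v(s)$ is the mean of $\mathbf Y$ in group 2 at level $s$, we have $\sum_y\theta_yp_y(s,1)(y-v(s))=0$. Substituting $p=p^\circ+p_{10}\chi$ gives (2). Also,
$$g=(\theta_{10}-\theta_{11},\ \theta_{01}-\theta_{11})-(\theta_{01}+\theta_{10}-\theta_{00}-\theta_{11})\,v,$$
which has at most one zero in $v$ when $\theta$ is not constant.

It remains to show that rank four is generic. Fix a nonconstant $\theta$, and suppose $\tilde H=\tilde c^\top\phi$ vanishes at the pair $(u,v)$ produced by every $p$ in the simplex. Then $\sum_{y,z}p_yp_z\theta_z\tilde H(y,z)\equiv0$, so $\tilde H(y,z)=\theta_y\tilde N_{yz}$ with $\tilde N$ antisymmetric.

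Because $\tilde H$ is affine in each argument, $\tilde N$ annihilates the independent vectors $\chi$ and $(\theta_y\chi_y)_y$. Such antisymmetric $4\times4$ matrices form a line. The entries of $\phi$ are linearly independent functions, so the attainable values of $\phi$ span a four-dimensional space. Four generic levels therefore give rank four.

(c) Let $\theta'$ belong to a compatible table. It is not constant. Otherwise $u=v$, and the two monotone type distributions would coincide at every level. That is impossible, since the three $\theta_y$ are distinct and some level contains two types.

Evaluate $H_{\theta'}(u(s),v(s))=0$ using the true table. Independence of the three products gives
$$N'_{yz}\,(\theta'_y\theta_z-\theta'_z\theta_y)=0\qquad\text{for distinct }y,z\in\{00,01,11\}.$$
Suppose two of these three entries of $N'$ vanish. Then $\theta'_{10}=\theta'_y=\theta'_z$ for some pair $y,z$, and $N'_{yz}\ne0$ because $\theta'$ is not constant. The display then gives $\theta_y=\theta_z$, a contradiction.

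So at least two entries are nonzero, and $\theta'\propto\theta$ on $\{00,01,11\}$. The right side of (2) therefore vanishes for $\theta'$. This gives $p'_{10}=0$ wherever $g'\ne0$. ∎

### Two lemmas for Theorem 1

We now extend all matrices to act over $\mathbb C$. Under (C), a nonempty $F$ has $r(F)\ge1+(|F|-1)/G$. Writing $f=|E\setminus F|$, we get for $1\le j\le G$
$$f+j\,r(F)\ \ge\ \frac{jn}{G}+f\Bigl(1-\frac jG\Bigr)+j\Bigl(1-\frac1G\Bigr). \tag{4}$$

**Lemma 1.** Under (C), a generic $\pi$ satisfies (3) and the following.

(i) $L$ is injective. For each $y$, the intersection $\operatorname{Im}L\cap(\mathbb C^G\otimes b_y)$ is spanned by $\pi(y)\otimes b_y$.

(ii) For generic $x\in\mathbb C^n$, all $C_ax$ are nonzero, and any $x'$ with $C_ax'\in\operatorname{span}(C_ax)$ for all $a$ is a multiple of $x$.

*Proof.* (i) Apply Rado's theorem to the subspaces $\mathbb R^G\otimes b_z$ for $z\in E$, listing the one for $y$ a total of $G$ times. A subfamily involving the types in $F$ has at most $|F|+G-1\le Gr(F)$ members. Generic representatives are therefore independent. So the columns of $L$ other than column $y$ are independent modulo $\mathbb C^G\otimes b_y$, which gives (i).

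(ii) By (3) and (4), $\rho(I)-1\ge|I|(n-1)/G$ for every nonempty $I$. This also holds when the minimizer in (3) is $F=\emptyset$.

Let $U_a$ be the row space of $C_a$, and let $x^\perp$ be the hyperplane of linear forms vanishing at $x$. By Lovász's theorem, $\sum_a(U_a\cap x^\perp)$ has dimension at least $n-1$, so it equals $x^\perp$. Every form in this sum vanishes at $x'$. ∎

Call a positive $\pi$ *regular* if it has these properties. For any $r\times n$ matrices $C'_1,\dots,C'_G$, define the irreducible variety
$$\mathcal X(C')=\text{Zariski closure of }\bigl\{(\lambda_aC'_ax)_a:\lambda\in\mathbb C^G,\ x\in\mathbb C^n\bigr\}\subseteq(\mathbb C^r)^G .$$
It is invariant under rescaling each block.

**Lemma 2 (Reconstruction).** Suppose (C) holds, $n\le G(r-1)$, and $\pi$ is regular. If $\mathcal X(C)\subseteq\mathcal X(C')$, then there are nonzero constants $\mu_a$ such that the stack $(\mu_aC'_a)_a$ has the same image as $L$.

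*Proof.* **Step 1: a polynomial map between the two models.** Rescaling $x$ can be absorbed into $\lambda$, so $\dim\mathcal X(C')\le\operatorname{rank}L'+G-1$. By Lemma 1(ii), $\dim\mathcal X(C)=n+G-1$. Hence the two varieties are equal; call them $\mathcal X$. It also follows that $L'$ is injective. Projecting onto block $a$ shows that each $C'_a$ has rank $r\ge2$.

Consider the points $(\lambda_aC_az)_a$ with all $\lambda_a\ne0$ and $z$ as in Lemma 1(ii). They form a set that is invariant under nonzero block rescaling and contains a dense open subset of $\mathcal X$. So this set contains $(C'_ax)_a$ for generic $x$.

For such $x$, the linear equations in $z$ expressing $C_az\in\operatorname{span}(C'_ax)$ for all $a$ have a one-dimensional solution space. By Cramer's rule it is spanned by a vector $\psi(x)$ of homogeneous polynomials of equal degree. We choose $\psi$ so that its entries have no common factor. Then
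$$C_a\psi(x)=\mu_a(x)\,C'_ax \tag{5}$$
for nonzero rational functions $\mu_a$.

The denominator of $\mu_a$ divides every entry of $C'_ax$, and two of these entries are independent linear forms. So the $\mu_a$ are homogeneous polynomials of a common degree $\delta\ge0$, and $\psi$ has degree $\delta+1$. No irreducible polynomial divides all the $\mu_a$, because $L$ is injective and the entries of $\psi$ have no common factor.

The points $(\lambda_aC_a\psi(x))_a$ are dense in $\mathcal X$, which has dimension $n+G-1$. Hence the image of $\psi$ is dense in $\mathbb C^n$. Its Jacobian determinant $J$ is therefore nonzero, and it has degree $n\delta$.

If $\delta=0$, then $\psi$ is an invertible linear map and (5) proves the lemma. We show that $\delta=0$ in two cases.

**Step 2: the case $n<G(r-1)$.** We claim that
$$I\ne\emptyset,\ \ \rho(I)<n\quad\Longrightarrow\quad\rho(I)-1>\frac{|I|\,n}{G}. \tag{6}$$
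For $|I|=1$ this is the inequality $r-1>n/G$. Now let $j=|I|\ge2$. Since $L$ is injective, $j<G$, and so $G\ge3$. The minimizer in (3) is nonempty, so (4) gives $\rho(I)-1-jn/G\ge j(1-1/G)-1\ge1/3$. This proves (6).

Suppose $\delta\ge1$, and let $h$ be an irreducible factor of $\prod_a\mu_a$. Let $\nu_a$ be its multiplicity in $\mu_a$, and put $I_\ell=\{a:\nu_a\ge\ell\}$ for $\ell\ge1$. By (5), $h^\ell$ divides $\xi\circ\psi$ for every linear form $\xi\in\sum_{a\in I_\ell}U_a$. In particular $\rho(I_\ell)<n$, since $h$ does not divide all entries of $\psi$.

Choose a basis $\xi_1,\dots,\xi_n$ of linear forms adapted to these nested subspaces. Then $\xi_i\circ\psi=h^{k_i}q_i$ for polynomials $q_i$, with $\sum_ik_i=\sum_\ell\rho(I_\ell)$. We have
$$\bigwedge_i d(h^{k_i}q_i)=h^{\sum_ik_i}\bigwedge_i\Bigl(dq_i+k_iq_i\frac{dh}h\Bigr).$$
Since $dh\wedge dh=0$, the last product has at most one factor $h$ in its denominator. By (6), the multiplicity of $h$ in $J$ is therefore at least
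$$\sum_\ell\rho(I_\ell)-1\ \ge\sum_{\ell:\,I_\ell\ne\emptyset}\bigl(\rho(I_\ell)-1\bigr)\ >\ \frac nG\sum_a\nu_a .$$
Multiply by $\deg h$ and sum over $h$. This gives $\deg J>(n/G)\,G\delta=n\delta$, a contradiction.

**Step 3: the case $n=G(r-1)$.** Here $\mathcal X$ is a hypersurface. For $j<G$, the right side of (4) exceeds $jr-1$. So (3) and the injectivity of $L$ give $\rho(I)=\min(n,|I|r)$ for every $I$.

Choose a surjection $(o_a)_a\mapsto\sum_aQ_ao_a$ from $(\mathbb C^r)^G$ to $\mathbb C^G$ with kernel $\operatorname{Im}L$. Choose $Q'_a$ likewise for $L'$. Then
$$\dim\sum_{a\in I}\operatorname{Im}Q_a=|I|r-\bigl(n-\rho(I^c)\bigr)=\min(|I|r,G).$$
This yields the following property.

> (∗) Select $q\le\min(r,G)$ groups, and fix generic $o_c$ for all other groups $c$. Then the vectors $Q_co_c$ are independent. For each selected $a$, the induced map $\bar Q_a$ to the $q$-dimensional quotient by their span is onto.

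Indeed, apply Rado's theorem to $q$ copies of $\operatorname{Im}Q_a$ and one copy of each $\operatorname{Im}Q_c$. The required inequalities are $q+j\le\min((j+1)r,G)$ and $j\le\min(jr,G)$ for $0\le j\le G-q$, and both hold.

*The two models have the same equation.* Let $\Delta(o)=\det(Q_1o_1,\dots,Q_Go_G)$, and define $\Delta'$ likewise. Both are multilinear and vanish on $\mathcal X$.

By (∗) with $q=2$, fixing all but any two blocks generically leaves a bilinear form of rank two. A factorization of $\Delta$ would separate some two blocks and force rank at most one. So $\Delta$ is irreducible, $\mathcal X=\{\Delta=0\}$, and $\Delta'$ is a constant multiple of $\Delta$.

Both parametrizations of $\mathcal X$ have one-dimensional generic fibers. Hence, at a generic $o\in\mathcal X$, each of the equations
$$\sum_at_aQ_ao_a=0,\qquad\sum_at'_aQ'_ao_a=0$$
has a unique solution up to scale, and that solution has no zero entry. If $\Delta'$ vanished identically, the second equation would have such a solution at every nearby point of $(\mathbb C^r)^G$. All those points would lie in $\mathcal X$, which is impossible for a hypersurface. So $\Delta'$ is a nonzero multiple of $\Delta$.

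Define $\gamma_{ab}=(t_a/t_b)/(t'_a/t'_b)$ on $\mathcal X$. At $o=(C'_ax)_a$ it equals $\mu_a(x)/\mu_b(x)$. The $\mu_a$ have no common factor, so it suffices to show that every $\gamma_{ab}$ is constant.

*The function $\gamma_{12}$ does not depend on $o_1$ or $o_2$.* Fix generic $o_c$ for $c\ge3$, and pass to the two-dimensional quotients in both models. The forms $\det(\bar Q_1o_1,\bar Q_2o_2)$ and $\det(\bar Q'_1o_1,\bar Q'_2o_2)$ are proportional and have rank two. Comparing their kernels gives $\bar Q'_i=M_i\bar Q_i$ with $M_i$ invertible.

Then $\det(M_1z,M_2z)=0$ for all $z$, so $M_2=\zeta M_1$ for a scalar $\zeta$. The equations for $t$ and $t'$ become
$$t_1\bar Q_1o_1+t_2\bar Q_2o_2=0,\qquad t'_1\bar Q_1o_1+\zeta t'_2\bar Q_2o_2=0 .$$
Here $\bar Q_1o_1\ne0$, since any $G-1$ of the vectors $Q_ao_a$ are independent. Thus $\gamma_{12}=1/\zeta$, which depends only on $(o_c)_{c\ge3}$. The same argument applies to every pair of groups. If $G=2$, we are done.

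*It does not depend on the other blocks either.* Let $G\ge3$. Then $n\ge3$, and three distinct 0–1 vectors are never collinear, so $r\ge3$. Apply (∗) to groups $1,2,3$.

Choose $o_3$, $\tilde o_3$ and $(o_c)_{c\ge4}$ generically. Then choose $o_1,o_2$ generically subject to $\bar Q_1o_1$ and $\bar Q_2o_2$ lying in the plane spanned by $\bar Q_3o_3$ and $\bar Q_3\tilde o_3$. These choices form an irreducible family. Both $(o_1,o_2,o_3,o_4,\dots)$ and $(o_1,o_2,\tilde o_3,o_4,\dots)$ lie in $\mathcal X$. Each ranges over a dense subset of $\mathcal X$, because a generic point of $\mathcal X$ has three coplanar, pairwise independent images and can be completed by a fourth vector in that plane.

We have $\gamma_{12}\gamma_{23}\gamma_{31}=1$, and neither $\gamma_{23}$ nor $\gamma_{31}$ depends on the third block. So $\gamma_{12}$ takes the same value at the two points, and hence does not depend on $o_3$. The same holds for each block $c\ge3$, so $\gamma_{12}$ is constant. By symmetry, so is every $\gamma_{ab}$. ∎

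### Proof of Theorem 1

**Sufficiency in (a).** Let $\pi$ be regular, and let the $\kappa_s$ span $\mathbb R^n$, which is generic when $m\ge n$. The columns of $O$ then span $\operatorname{Im}L$.

A competing fair table has $\operatorname{Im}L'\supseteq\operatorname{Im}L$. Since $L'$ has only $n$ columns, the images are equal. By Lemma 1(i), $\pi'(y)=d_y\pi(y)$ for scalars $d_y$. Injectivity of $L$ gives $d_y\kappa'_s(y)=\kappa_s(y)$, so $P'=P$.

**Sufficiency in (b).** Strictness of (C) at $E$ means $n\le G(r-1)$. Call positive $\pi$ and $\pi'$ *equivalent* if $\pi'_a(y)=c_ad_y\pi_a(y)$ for positive $c,d$. Such factors can be absorbed into $w$ and $\kappa$. We may therefore normalize the first row and column of every competitor $\pi'$ to ones. This leaves $N=(G-1)(n-1)$ free entries.

Let $\pi$ be regular. If $\mathcal X(C')$ contains $\operatorname{Im}L$, then it contains $\mathcal X(C)$. Lemmas 2 and 1(i) then show that the positive matrix $(\pi'_a(y)/\pi_a(y))$ has rank one, so $\pi'$ is equivalent to $\pi$. Consequently, for inequivalent $\pi'$, the set
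$$\{x\in\mathbb R^n:Lx\in\mathcal X(C')\}$$
is a proper algebraic subset and has dimension at most $n-1$.

Consider all triples $(\pi,\pi',\kappa)$ such that $\pi$ is regular, $\pi'$ is normalized and inequivalent to $\pi$, and each $L\kappa_s$ has the form $(\lambda_aC'_ax)_a$ with real $\lambda,x$. This set is semialgebraic, of dimension at most $Gn+N+m(n-1)$. When $m>N$, this is less than $Gn+mn$. Its projection to $(\pi,\kappa)$ is therefore null.

Discard that projection. Also discard the null set on which $\pi$ is not regular or some $\kappa_s$ fails Lemma 1(ii). Neither set involves $w$.

At any remaining parameter, a competitor must have $\pi'$ equivalent to $\pi$, so we may take $\pi'=\pi$. Then $C_a\kappa'_s\in\operatorname{span}(C_a\kappa_s)$ for every $a$, and Lemma 1(ii) gives $\kappa'_s\propto\kappa_s$. Hence $P'_{as}\propto P_{as}$ in each cell. Cell masses are observed, so $P'=P$.

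**Testability in (b).** The positive proportional tables form the log-linear model with no three-way interaction. Its dimension is
$$Gmn-(G-1)(m-1)(n-1)=m(n+G-1)+N. \tag{7}$$
All proportional tables lie in its closure. When $n\le G(r-1)$ and $m>N$, this dimension is less than $Grm$. So the attainable matrices $O$ form a null set.

**Necessity.** Generic identification with $m$ levels implies generic identification with more levels, by applying it to every subset of $m$ levels. It therefore suffices to rule it out for $m\ge n$. We use the fact that a semialgebraic map whose image has smaller dimension than its domain has singleton fibers only on a lower-dimensional set.

Suppose (C) fails, so that $|F|\ge Gr(F)-G+2$ for some nonempty $F$. Fix $w$, taking $w\equiv1$ in (a), and fix the parameters of all types outside $F$. The positive rank-one matrices $(\pi_a(y)\kappa_s(y))_{a,s}$, for $y\in F$, vary in dimension $|F|(G+m-1)$. They affect $O$ only through
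$$\sum_{y\in F}\bigl(\pi(y)\otimes b_y\bigr)\,\bigl(\kappa_s(y)\bigr)_s^{\top}.$$
This is a $Gr(F)\times m$ matrix of rank at most $|F|$.

- If $|F|\le Gr(F)$, such matrices have dimension $|F|(Gr(F)+m-|F|)\le|F|(G+m-2)$.
- Otherwise they have dimension $Gr(F)m<|F|m$.

In both cases the dimension drops. By Fubini's theorem, almost every table is unidentified.

Finally, suppose $n=G(r-1)+1$. Then (7) equals $Grm+N>Grm$, so almost every proportional table is unidentified. ∎

### Proof of Proposition 4

Here $n=k^K$ and $\dim E=K(k-1)$. Put $\beta=(n-1)/\dim E\ge1$. We show that
$$|F|-1\le\beta\dim F\qquad\text{for every nonempty }F. \tag{8}$$

Suppose the first coordinate takes $d_1+1$ values on $F$. Each fiber of that coordinate has affine dimension at most $\dim F-d_1$. Pass to the largest fiber and repeat with the next coordinate. This yields integers $0\le d_t\le k-1$ with
$$|F|\le\prod_t(1+d_t),\qquad\sum_td_t\le\dim F .$$
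If all $d_t=0$, then (8) is immediate. Otherwise let $d_i$ be the smallest. We have
$$\prod_t(1+d_t)-1\le\sum_td_t\prod_{t'\ne t}(1+d_{t'})\le\Bigl(\sum_td_t\Bigr)\prod_{t'\ne i}(1+d_{t'}).$$
So raising $d_i$ by one does not decrease the ratio $\bigl(\prod_t(1+d_t)-1\bigr)/\sum_td_t$. Repeating until every $d_t=k-1$ bounds this ratio by $\beta$, which proves (8).

Thus (C) is equivalent to its instance $F=E$, and Theorem 1 gives the last two rows of the table.

Inequality (8) also gives $|F|/r(F)\le(\beta\dim F+1)/(\dim F+1)\le n/r$. Therefore
$$|E\setminus F|+Gr(F)\ge n-|F|+\frac{Gr|F|}{n}\ge\min(n,Gr).$$
The choices $F=\emptyset$ and $F=E$ attain $n$ and $Gr$, so $\rho^*=\min(n,Gr)$. This gives the first row.

For $K=2$, the last two rows read $k+1\le2G$ and $k+1<2G$. The first reads $k^2/(2k-1)<G$. Its left side increases with $k$, and the inequality holds at $k=2G-1$ and fails at $k=2G$. ∎
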